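\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[left=2.5cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\dx}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Src}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Kbar}{\overline{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Zar}{Zar}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
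\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{When Can a Prior Be Shared?\\ A Dichotomy for Black-Box Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many reconstruction methods learn a prior on one noise model and reuse it for another.
We determine when this works for all image distributions.
In our setting, each of the $n$ pixels takes finitely many values, the degradation acts independently on pixels or on disjoint blocks of fixed size, and the prior is a black box that returns posterior marginals and energies for a given set of source likelihoods.
For exact answers, the criterion is algebraic.
If the likelihood vectors of the target task lie in the Zariski closure of the source likelihoods, then $e^{o(n)}$ calls attain the Bayes error asymptotically, and polynomially many attain it exactly if the observations take finitely many values.
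Otherwise, every method with at most $e^{\gamma n}$ calls, for some $\gamma>0$, fails on an image distribution with arbitrarily small Bayes error: its error is almost as large as if the pixels were independent and uniform.
For answers with small random errors, the Euclidean closure replaces the Zariski closure, and either one call suffices or exponentially many are needed.
For four or more equally spaced gray values, it follows that exact Gaussian denoisers at all noise levels do not transfer to Laplace, Poisson or salt-and-pepper noise in the worst case.
In contrast, polynomially many evaluations of one exact denoiser for Charbonnier noise yield the Bayes estimator for every pixelwise noise with finitely many outputs.
\end{abstract}

\section{Introduction}
We consider the recovery of a \emph{ground truth image}~$y$ from an \emph{observation}~$z$ whose entries are degraded independently.
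Variational methods approach this problem through an \emph{energy functional}
\[
\mathcal{E}(x,z)=\mathcal{D}(x,z)+\mathcal{R}(x),
\]
in which the data fidelity term~$\mathcal{D}$ describes the degradation and the regularizer~$\mathcal{R}$ describes the images.
This division suggests that~$\mathcal{R}$ can be learned on a convenient synthetic task and then used for the task of interest.

Pinetz, Kobler, Pock and Effland~\cite{PKPE} made this idea the basis of \emph{shared prior learning}.
Two tasks use one regularizer, while each has its own learned data fidelity term and stopping time.
In one of their experiments, a regularizer trained with supervision on Gaussian noise is shared with the removal of Laplace noise.
Plug-and-play and diffusion methods rest on the same premise, with a Gaussian denoiser as the prior.

An exact Gaussian denoiser determines the image distribution, so it contains all the information that any other task requires.
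The question is whether a reasonable number of evaluations can extract this information.
To separate this question from the quality of training, we let the prior solve a family of \emph{source tasks} perfectly.
A method for the \emph{target task} may call the prior adaptively, use training images, and perform arbitrary computations.
For finitely many pixel values, we obtain three results:
\begin{enumerate}
\item
With \emph{exact calls}, subexponentially many calls attain the Bayes error for all image distributions if and only if every homogeneous polynomial identity satisfied by the source likelihoods is satisfied by the target likelihoods (Theorem~\ref{thm:exact}).
If one identity fails, then no method with subexponentially many calls stays within any constant factor of the Bayes error.
\item
With \emph{inexact calls}, whose errors tend to zero more slowly than exponentially, the criterion is that the target likelihoods are limits of source likelihoods (Theorem~\ref{thm:inexact}).
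One call then suffices.
Thus, iteration does not enlarge the set of tasks that can be solved optimally for all image distributions.
\item
The \emph{choice of the training noise} matters.
Among additive noise models with a continuous density, a Gaussian denoiser transfers, for all finite sets of gray values, only to Gaussian noise.
An exact denoiser for a smoothed Laplace density transfers to every pixelwise noise with finitely many outputs (Section~\ref{sec:applications}).
\end{enumerate}
The lower bounds concern the worst case over image distributions, and the hard distributions are built from random codes.
They show that guarantees for shared priors need assumptions on the images or access beyond a black box.
They do not predict the performance on natural images, and they do not cover the retraining of network weights, which is also a part of the method in~\cite{PKPE}.

\medskip

Section~\ref{sec:model} introduces the model and states both dichotomies.
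We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:applications} applies the criterion to denoising, demosaicing and super-resolution.

\subsection{Related Work}
Plug-and-play priors were introduced in~\cite{VBW}, and Gaussian denoisers have been applied to Poisson noise through splitting~\cite{RGE} and diffusion sampling~\cite{CKMKY}.
Gribonval and Nikolova~\cite{GN} studied which posterior means are proximal maps, and Liu~\cite{Liu} asked whether one regularizer reproduces posterior means at two Gaussian noise levels.
These questions concern a particular form of the estimator, whereas we allow all methods.

\medskip

The closest hardness result is due to Gupta, Jalal, Parulekar, Price and Xun~\cite{GJPPX}.
Assuming that one-way functions exist, they showed that posterior sampling from linear measurements is intractable even if the smoothed scores are well approximated by small networks.
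Bruna and Han~\cite{BH} gave tractable regimes and hardness results for linear inverse problems with denoising oracles.
Xun and Price~\cite{XP} used hidden random codebooks to prove polynomial query lower bounds for unconditional sampling with inexact scores.
Our bounds are unconditional and exponential, hold for exact real answers, and are matched by upper bounds for every pair of source and target tasks in the model.

\medskip

Several ingredients come from other fields.
The lower bound for inexact calls is a random coding argument in the spirit of mismatched decoding~\cite{MKLS} and of~\cite{XP}.
The upper bound uses polynomial interpolation as in counting complexity~\cite{Va2}.
Its key observation, Lemma~\ref{lem:power}, was used by Christandl et al.~\cite{CHNVZ} to study asymptotic tensor rank.
For exact calls, we combine determinantal representations of polynomials~\cite{Va} with the multiplicativity of matrix rank bounds under tensor products~\cite{CJZ}.
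We also use $\varepsilon$-nets~\cite{HW} and a relative entropy argument familiar from adaptive sensing~\cite{ACD}.
The main new step is Theorem~\ref{thm:overlap}, which turns the rank bound into an estimate under an $\ell^1$-normalization.

\subsection{Notation}
For real functions on a finite set, $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert_p$ refer to the counting measure, and products are pointwise.
We identify measures with their mass functions and write $\delta_a$ for a unit mass.
For matrices, $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert_F$ are the Frobenius inner product and norm.
Given a finite set~$\A$ and $u\in\R^\A$, we put $s(u)\coloneqq\sum_a u(a)$.
A \emph{product} is a function $(u_1\otimes\dots\otimes u_n)(x)=\prod_i u_i(x_i)$ on~$\A^n$.
For $J\subset\{1,\dots,n\}$, the marginal $w_J$ of a function~$w$ on~$\A^n$ is obtained by summing over the coordinates outside~$J$.
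The indicator of an event~$E$ is $\mathbb{I}_E$.
All asymptotic statements refer to $n\to\infty$ with the source and target tasks fixed.

\subsection{Two closures and two classical tools}
\begin{definition}
Let $\Src\subset[0,\infty)^\A\setminus\{0\}$ be nonempty.
Its \emph{Zariski closure} $\Zar(\Src)$ is the set of all $v\in\R^\A$ such that $f(v)=0$ for every real homogeneous polynomial~$f$ that vanishes on~$\Src$.
Its \emph{Euclidean closure} $\Cl(\Src)$ is the closure of $\{u/s(u):u\in\Src\}$ in the probability simplex.
\end{definition}
Clearly $\Cl(\Src)\subset\Zar(\Src)$.
We use the following results.
\begin{itemize}
\item
\emph{Auerbach's lemma}~\cite[Proposition~1.c.3]{LT}.
Every finite-dimensional normed space has a basis of unit vectors $e_j$ such that $\max_j|\alpha_j|\leq\Vert\sum_j\alpha_je_j\Vert$ for all coefficients~$\alpha_j$.
\item
\emph{Warren's theorem}~\cite{Wa}.
If $m\geq D$, then $m$ real polynomials of degree at most~$p$ in $D$ variables realize at most $(4epm/D)^D$ sign patterns in $\{-1,1\}^m$.
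\end{itemize}

\section{A black-box model of shared priors}\label{sec:model}
This section defines the target task (Section~\ref{sub:target}) and the access to the prior (Section~\ref{sub:source}), and then states the main results (Section~\ref{sub:main}).

\subsection{Target task}\label{sub:target}
An image $y\in\A^n$ consists of $n$ \emph{cells}, each of which is a pixel or a block of pixels.
The set $\A\subset\R^d$ of cell values has $q<\infty$ elements and is scaled to have diameter at most~$1$.
A \emph{prior} is a nonzero, nonnegative measure~$\mu$ on~$\A^n$.
As usual for energy-based models, it need not be normalized, and $y$ has law $\mu/\mu(\A^n)$.

The target task is a Markov kernel~$K$ from~$\A$ to a measurable space.
Given~$y$, the observations $z_i\sim K(\cdot|y_i)$ are independent.
We write
\[
\mmse(\mu)\coloneqq\tfrac1n\E\Vert\E[y|z]-y\Vert_2^2
\]
for the Bayes error.
For a single observed value~$b$, the \emph{likelihood vector} is
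\[
\pi_b(a)\coloneqq\frac1q\frac{\dx K(\cdot|a)}{\dx\Kbar}(b),\qquad\text{where }\Kbar\coloneqq\frac1q\sum_{a\in\A}K(\cdot|a).
\]
It is a probability vector, namely the posterior of one uniformly distributed cell.
We set
\[
e_0\coloneqq\int\min_{t\in\R^d}\sum_a\pi_b(a)\Vert a-t\Vert_2^2\,\dx\Kbar(b),\qquad
I_0\coloneqq\int\sum_a\pi_b(a)\log(q\pi_b(a))\,\dx\Kbar(b).
\]
Thus, $e_0$ is the Bayes error for images with independent uniform cells.
Throughout, $K$ is \emph{nondegenerate}, meaning that $e_0>0$ and $I_0>0$.
This only excludes observations that determine the cell or are independent of it.

\subsection{Source tasks and methods}\label{sub:source}
The source tasks are described by a nonempty set $\Src\subset[0,\infty)^\A\setminus\{0\}$ of likelihoods for one cell.
For $u=(u_1,\dots,u_n)\in(\R^\A)^n$, let
\[
F(u)\coloneqq\sum_{x\in\A^n}\mu(x)\prod_{j=1}^nu_j(x_j),\qquad
F_{i,a}(u)\coloneqq\sum_{x\in\A^n:\,x_i=a}\mu(x)\prod_{j=1}^nu_j(x_j).
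\]
\begin{definition}
An \emph{exact call} at $u\in\Src^n$ returns all real numbers $F_{i,a}(u)$.
An \emph{inexact call with tolerance~$\vartheta$} returns all posterior marginals $F_{i,a}(u)/F(u)$ and the energy $-\log F(u)$, each with a fresh independent $\mathcal{N}(0,\vartheta^2)$ error.
If $F(u)=0$, the marginals and the energy are defined to be zero.
\end{definition}
For example, let $u_i(a)=\exp(-\Vert a-\xi_i\Vert_2^2/(2\sigma^2))$.
Then $-\log F(u)$ is the energy of the Gaussian smoothing of~$\mu$ at~$\xi$.
The posterior means $\sum_aaF_{i,a}(u)/F(u)$ form the output of the Bayes denoiser, and they determine the gradient of this energy.

\begin{definition}
A \emph{method}~$\Phi$ with \emph{budget}~$Q$ is a measurable randomized procedure that may depend on $n$, $K$ and~$\Src$.
It receives~$z$ and at most~$Q$ independent training images drawn from the prior, makes at most~$Q$ adaptive calls, and returns an estimate~$\widehat y$.
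Its error is $\err(\Phi,\mu)\coloneqq\frac1n\E\Vert\widehat y-y\Vert_2^2$.
\end{definition}
We always project the cells of~$\widehat y$ onto $\conv\A$.
This does not increase the loss and bounds it by~$1$.
Since a method knows~$K$, it can turn its training images into paired or unpaired data.
In particular, the model contains discretized gradient flows and splitting schemes built from the above energies and denoisers.
Their data fidelity terms and stopping times may be learned with any loss, provided that the calls made during training are counted.

\subsection{The dichotomies}\label{sub:main}
\begin{theorem}[Exact calls]\label{thm:exact}
Let $\A$ be finite and $K$ nondegenerate.
\begin{enumerate}[label=(\roman*)]
\item
Suppose that $\pi_b\in\Zar(\Src)$ for $\Kbar$-almost every~$b$.
Then there are methods~$\Phi_n$ with $e^{o(n)}$ exact calls and no training images such that
\begin{equation}
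\sup_\mu\big(\err(\Phi_n,\mu)-\mmse(\mu)\big)\to0.
\label{eq:optimal}
\end{equation}
If $K$ has $B<\infty$ possible outputs, then $\E[y|z]$ can be computed exactly from the posterior means of at most $(2n+1)^{B(q-1)}$ calls.
\item
Otherwise, for every $\delta>0$ there are $\gamma>0$ and $n_0\in\N$ with the following property.
For every $n\geq n_0$ and every method~$\Phi$ with exact calls and budget at most~$e^{\gamma n}$, there is a prior~$\mu$ such that
\begin{equation}
\mmse(\mu)\leq\delta\qquad\text{and}\qquad\err(\Phi,\mu)\geq e_0-\delta.
\label{eq:failure}
\end{equation}
If the cells form a discrete torus, then $\mu$ can be chosen translation invariant.
\end{enumerate}
\end{theorem}

\begin{theorem}[Inexact calls]\label{thm:inexact}
Let $\A$ be finite and $K$ nondegenerate.
\begin{enumerate}[label=(\roman*)]
\item
If $\pi_b\in\Cl(\Src)$ for $\Kbar$-almost every~$b$, then \eqref{eq:optimal} is attained with one inexact call and no training images, for any tolerances $\vartheta_n\to0$.
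\item
Otherwise, for every $\delta>0$ there are $\gamma>0$ and $n_0\in\N$ such that, for $n\geq n_0$, every method with budget at most~$e^{\gamma n}$ and tolerance at least~$e^{-\gamma n}$ satisfies~\eqref{eq:failure} for some prior~$\mu$.
\end{enumerate}
\end{theorem}
The proofs occupy the next two sections.

\section{Sharing a prior by interpolation}\label{sec:upper}
We prove part~(i) of both theorems.
The starting point is that $F_{i,a}(u)$ is linear in the product $u_1\otimes\dots\otimes u_n$.

\begin{lemma}\label{lem:power}
If $v\in\Zar(\Src)$ and $m\in\N$, then $v^{\otimes m}$ is a linear combination of at most $(m+1)^{q-1}$ tensors $u^{\otimes m}$ with $u\in\Src$.
\end{lemma}
\begin{proof}
A linear functional that annihilates $u^{\otimes m}$ for all $u\in\Src$ defines a homogeneous polynomial vanishing on~$\Src$.
Hence, it annihilates~$v^{\otimes m}$, which therefore lies in the span of these tensors.
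The space of symmetric tensors has dimension $\binom{m+q-1}{q-1}\leq(m+1)^{q-1}$.
\end{proof}

\begin{lemma}\label{lem:perturbation}
Let $w$ be a function on~$\A^n$, depending on~$z$, with $\Vert w-\pi_{z_1}\otimes\dots\otimes\pi_{z_n}\Vert_\infty\leq(4q)^{-n}$.
For every prior, with probability at least $1-2^{-n}$,
\[
\left|\frac{\langle w\mathbb{I}_{\{x_i=a\}},\mu\rangle}{\langle w,\mu\rangle}-\Prob(y_i=a|z)\right|\leq2^{2-n}\qquad\text{for all }i,a.
\]
\end{lemma}
\begin{proof}
We may normalize~$\mu$.
Put $F_z=F(\pi_{z_1},\dots,\pi_{z_n})$.
The density of~$z$ with respect to~$\Kbar^{\otimes n}$ is $q^nF_z$, so $F_z\geq(2q)^{-n}$ with probability at least $1-2^{-n}$.
On this event, using~$w$ changes the numerator and the denominator of Bayes' formula by at most $2^{-n}F_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
We treat the two claims separately.

\paragraph{Finitely many outputs.}
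Let $n_b$ be the number of cells with $z_i=b$, and consider only those~$b$ with $n_b\geq1$.
We use calls in which all cells with observed value~$b$ receive the same vector~$u_b$.
Then $P\coloneqq F$ and $P_i\coloneqq\sum_aaF_{i,a}$ are polynomials in $(u_b)_b$ that are homogeneous of degree~$n_b$ in~$u_b$.
At the point $\pi=(\pi_b)_b$, almost surely $P(\pi)>0$ and $\E[y_i|z]=P_i(\pi)/P(\pi)$.

Let $\Src_b\subset\Src$ be the set of vectors given by Lemma~\ref{lem:power} for $v=\pi_b$ and $m=2n_b$.
We call the prior at every point~$u$ of the grid $\prod_b\Src_b$ and record the posterior means~$m_i(u)$.
They satisfy $P_i(u)=m_i(u)P(u)$, also when $P(u)=0$.
Next, we solve the linear system
\[
G(\pi)=1,\qquad G_i(u)=m_i(u)G(u)\quad\text{for all $i$ and all grid points }u
\]
for polynomials $G,G_i$ with the same multidegree as $P,P_i$.
One solution is $(P,P_i)/P(\pi)$.
For any solution, $G_iP-P_iG$ vanishes on the grid and is a linear function of $\bigotimes_bu_b^{\otimes2n_b}$.
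By the choice of the sets~$\Src_b$, it vanishes at~$\pi$.
Hence, $G_i(\pi)=\E[y_i|z]$.

\paragraph{General outputs.}
By Lemma~\ref{lem:power}, a product with at most~$B$ distinct factors, all in $\Zar(\Src)$, is a linear combination of at most $(n+1)^{B(q-1)}$ products with factors in~$\Src$.
Fix $\tau\in(0,\frac12)$ and a finite $(8q)^{-1/\tau}$-net, in the maximum norm, of the probability vectors in $\Zar(\Src)$.
Write $\pi_{z_i}=v_i+\epsilon_i$ with $v_i$ a nearest net point.
Expand $\bigotimes_i(v_i+\epsilon_i)$, and let $w$ be the sum of the terms with at most~$\tau n$ factors~$\epsilon_i$.
The discarded terms have total maximum norm at most $2^n(8q)^{-n}=(4q)^{-n}$.

Each $\epsilon_i$ lies in the span of~$\Src$, and we expand it in a fixed basis contained in~$\Src$.
This writes~$w$ as a combination of at most $\sum_{t\leq\tau n}\binom ntq^t\leq(eq/\tau)^{\tau n}$ products.
Their factors belong to a finite subset of $\Zar(\Src)$ that does not depend on~$n$.
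Thus, $(eq/\tau)^{\tau n}(n+1)^{C(\tau)}$ calls determine all numbers $\langle w\mathbb{I}_{\{x_i=a\}},\mu\rangle$, and Lemma~\ref{lem:perturbation} gives~\eqref{eq:optimal}.
Letting $\tau$ tend to zero sufficiently slowly reduces the number of calls to~$e^{o(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}(i)]
From a countable dense subset of~$\Src$, choose $u_i$ with $\Vert u_i/s(u_i)-\pi_{z_i}\Vert_\infty\leq(4q)^{-n}/n$, and call the prior at~$u$.
Lemma~\ref{lem:perturbation} applies to $w=\bigotimes_iu_i/s(u_i)$.
The errors of the call change each estimated posterior mean by $O(\vartheta_n)$ in~$L^2$.
\end{proof}

\section{Exponential lower bounds}\label{sec:lower}
A single exact real number may reveal an exponentially small part of the prior, and Section~\ref{sec:upper} shows that cancellations between calls can be exploited.
We therefore control the whole linear span of the calls (Section~\ref{sub:span}).
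We then construct a small random background that masks what this span can see (Section~\ref{sub:mask}).
The proofs of part~(ii) of both theorems follow at the end of the section.

\subsection{Linear combinations of source likelihoods}\label{sub:span}
In this subsection, we fix $\beta\in(0,1)$ and a nonzero homogeneous polynomial~$f$ vanishing on~$\Src$.
We call a probability vector~$\pi$ \emph{separated} if $|f(\pi)|\geq\beta$.

\begin{lemma}\label{lem:matrix}
There is an integer $k\geq2$ such that every separated~$\pi$ admits a linear map $M:\R^\A\to\R^{k\times k}$ with the following properties:
\begin{enumerate}[label=(\alph*)]
\item
$M(u)$ is singular for every $u\in\Src$,
\item
$\tr M(u)=ks(u)$ for every $u\in\R^\A$,
\item
$H(a,a')\coloneqq\frac1k\langle M(\delta_a),M(\delta_{a'})\rangle-1$ satisfies $|H|\leq1$ and $\sum_a\pi(a)H(a,a')=0$ for all~$a'$.
\end{enumerate}
\end{lemma}
\begin{proof}
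Let $p=\deg f$ and write $f(u)=\sum_{\omega\in\A^p}f_\omega u(\omega_1)\cdots u(\omega_p)$.
Introduce an unknown~$t_\omega$ for every word~$\omega$ over~$\A$ of length at most~$p$, including the empty word, and consider the equations
\[
s(u)t_{\omega a}-u(a)t_\omega=0\quad(|\omega|<p,\ a\in\A),\qquad s(u)\sum_{\omega\in\A^p}f_\omega t_\omega=0.
\]
Their matrix $M_0(u)$ is square, say of size~$k_0$, and linear in~$u$.
If $s(u)\neq0$, the first equations determine all unknowns from~$t_\emptyset$, and the last one becomes $t_\emptyset f(u)=0$.
In this case, $M_0(u)$ is singular exactly when $f(u)=0$.

Put $M_1(u)=M_0(\pi)^{-1}M_0(u)$ and define the block diagonal matrix
\[
M(u)\coloneqq M_1(u)\oplus\big((k_0+1)s(u)-\tr M_1(u)\big)\oplus s(u)\Id_{k-k_0-1}.
\]
Then (a) and (b) hold, and $M(\pi)=\Id_k$.
Consequently, $\sum_a\pi(a)H(a,a')=\frac1k\tr M(\delta_{a'})-1=0$.
The numbers $kH(a,a')$ do not depend on~$k$, and they are bounded uniformly in~$\pi$ because the separated vectors form a compact set.
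Hence, $|H|\leq1$ for large~$k$.
\end{proof}

We call a product \emph{admissible} if all its factors, with at most one exception, belong to~$\Src$.
Every number returned by an exact call is the inner product of~$\mu$ with an admissible product.
The next theorem states that, after summing over a small random set of cells, any short combination of admissible products is exponentially smaller than the target likelihood at a typical point.

\begin{theorem}\label{thm:overlap}
Let $\theta\coloneqq\beta/(2k)$ and $0<\varepsilon\leq\theta^2/12$.
Let $\pi=\pi_1\otimes\dots\otimes\pi_n$ be a product of probability vectors, at least $\beta n$ of which are separated.
Let $w$ be a linear combination of $R$ admissible products with $\Vert w\Vert_1=1$.
Choose $T\subset\{1,\dots,n\}$ by including each cell independently with probability~$\varepsilon$, and then draw $c\sim\pi_{T^c}$.
Then
\[
r\coloneqq\frac{|w_{T^c}(c)|}{\pi_{T^c}(c)}\qquad\text{satisfies}\qquad\E\sqrt r\leq2R^{1/4}e^{-\varepsilon\theta n/4}.
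\]
\end{theorem}
\begin{proof}
Let $G$ be the set of cells with separated~$\pi_i$.
For $i\in G$, take $M_i$ and~$H_i$ from Lemma~\ref{lem:matrix}.
For $i\notin G$, put $M_i(u)=s(u)\Id_k$, so that (b) and (c) hold with $H_i=0$.
For each~$T$, define a function on~$\A^{T^c}$ by
\[
\varphi_T\coloneqq\sign(w_{T^c})\min\left\{1,\frac{\pi_{T^c}}{|w|_{T^c}}\right\},
\]
with value zero where $|w|_{T^c}=0$.
Here, $|w|_{T^c}$ is the marginal of~$|w|$.
Then
\begin{equation}
|\varphi_T|\leq1\qquad\text{and}\qquad|\varphi_T|\,|w|_{T^c}\leq\pi_{T^c}.
\label{eq:test}
\end{equation}
Put $t_T\coloneqq\langle w_{T^c},\varphi_T\rangle$ and $\rho\coloneqq|w|_{T^c}(c)/\pi_{T^c}(c)$.
We have $t_T=\E[r/\max\{1,\rho\}\,|\,T]$ and $\E\rho\leq1$.
The Cauchy--Schwarz inequality gives
\begin{equation}
\E\sqrt r\leq(2\E t_T)^{1/2}\leq\sqrt2\,(\E t_T^2)^{1/4}.
\label{eq:reduction}
\end{equation}

\paragraph{A rank bound.}
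Consider the matrix
\[
X_T\coloneqq\sum_{x\in\A^n}w(x)\varphi_T(x_{T^c})\bigotimes_{i\in T}M_i(\delta_{x_i}).
\]
A product $\bigotimes_iu_i$ in the representation of~$w$ contributes a multiple of $\bigotimes_{i\in T}M_i(u_i)$.
By (a), all but at most one of the factors with $i\in T\cap G$ are singular.
Together with (b) and the definition of~$H_i$, this yields
\begin{align*}
\rank X_T&\leq2R\,k^{|T|}(1-\tfrac1k)^{|T\cap G|},\qquad\tr X_T=k^{|T|}t_T,\\
\Vert X_T\Vert_F^2&=k^{|T|}\sum_{x,x'}w(x)w(x')\varphi_T(x_{T^c})\varphi_T(x'_{T^c})\prod_{i\in T}(1+H_i(x_i,x_i')).
\end{align*}
Every real square matrix satisfies $(\tr X)^2\leq\rank X\cdot\Vert X\Vert_F^2$.
Since $1+H_i\geq0$, we obtain
\begin{equation}
t_T^2\leq2R\sum_{x,x'}|w(x)||w(x')||\varphi_T(x_{T^c})|\prod_{i\in T\cap G}(1-\tfrac1k)(1+H_i(x_i,x_i')).
\label{eq:pairs}
\end{equation}
We split the sum according to the overlap $h(x,x')\coloneqq\sum_{i=1}^nH_i(x_i,x_i')$, which does not depend on~$T$.

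\paragraph{Pairs with $h\leq\theta n$.}
We bound $|\varphi_T|$ by~$1$.
For a fixed pair, the expectation of the product in~\eqref{eq:pairs} equals
\[
\prod_{i\in G}\Big(1+\varepsilon\big((1-\tfrac1k)H_i(x_i,x_i')-\tfrac1k\big)\Big)
\leq\exp\Big(\varepsilon(1-\tfrac1k)h(x,x')-\tfrac{\varepsilon\beta n}{k}\Big)\leq e^{-\varepsilon\theta n}.
\]
These pairs contribute at most $e^{-\varepsilon\theta n}$ to the expected sum.

\paragraph{Pairs with $h>\theta n$.}
We insert the factor $e^{\theta h-\theta^2n}\geq1$ and then sum over all pairs.
For $i\in T$ we use $(1+H_i)e^{\theta H_i}\leq6$.
For fixed $T$ and~$x'$, the second inequality in~\eqref{eq:test}, property~(c) and Hoeffding's lemma give
\[
\sum_x|w(x)||\varphi_T(x_{T^c})|\prod_{i\notin T}e^{\theta H_i(x_i,x_i')}
\leq\prod_{i\notin T}\sum_a\pi_i(a)e^{\theta H_i(a,x_i')}\leq e^{\theta^2n/2}.
\]
Hence, these pairs contribute at most
\[
\E\big[6^{|T|}\big]e^{-\theta^2n/2}\leq e^{(5\varepsilon-\theta^2/2)n}\leq e^{-\varepsilon\theta n}.
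\]
Altogether, $\E t_T^2\leq4Re^{-\varepsilon\theta n}$, and \eqref{eq:reduction} completes the proof.
\end{proof}

\subsection{Masking exact answers}\label{sub:mask}
Gaussian perturbations of the prior mask a signal in a weighted $\ell^2$-norm, whereas Theorem~\ref{thm:overlap} uses the $\ell^1$-norm.
The following weights connect the two at a cost that is linear in~$R$ and polynomial in~$n$.

\begin{lemma}\label{lem:net}
For all $n,R\in\N$ there is a probability measure~$\nu$ on~$\A^n$ such that every sum~$w$ of $R$ products satisfies
\[
q^{-n}\Vert w\Vert_1\leq CRn^4\Vert\nu w\Vert_2,
\]
where $C$ depends only on~$q$.
\end{lemma}
\begin{proof}
The $q^n$ expressions $w(x)^2-t'$ are polynomials of degree~$2n$ in $D=Rnq+1$ variables, namely~$t'$ and the entries of the factors.
Every level set $\{|w|\geq t\}$ is described by one of their sign patterns without zeros, by taking $t'$ slightly below~$t^2$.
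We use Warren's theorem if $D\leq q^n$ and the trivial bound~$2^D$ otherwise.
In both cases, there are fewer than $e^\Lambda$ level sets in total, for an integer $\Lambda\leq C'Rn^2$.

Let $J=\lceil n\log_2q\rceil$ and $0\leq j\leq J$.
A list of $2^j\Lambda$ independent uniform points misses a given set of density at least~$2^{-j}$ with probability at most~$e^{-\Lambda}$.
Hence, some list of this length meets all level sets of density at least~$2^{-j}$.
Let $\nu$ be the average of the empirical measures of these $J+1$ lists.

Given~$w$, let $t_j$ be the largest~$t$ for which $\{|w|\geq t\}$ has density at least~$2^{-j}$.
By construction, $\Vert\nu w\Vert_2\geq2^{-j}t_j/((J+1)\Lambda)$ for every~$j$.
Since $t_J=\Vert w\Vert_\infty$, integrating the decreasing rearrangement of~$|w|$ over dyadic intervals gives
\[
q^{-n}\Vert w\Vert_1\leq\sum_{j=1}^J2^{-j}t_j+2^{-J}t_J\leq(J+1)^2\Lambda\Vert\nu w\Vert_2.\qedhere
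\]
\end{proof}

\begin{lemma}\label{lem:hide}
Let $\mu_0,h,v$ be functions on~$\A^n$, let $g$ be a standard Gaussian vector indexed by~$\A^n$, and let $\lambda>0$.
A deterministic procedure adaptively chooses functions $w_1,\dots,w_R$.
In experiment $j\in\{0,1\}$, the answer to~$w_t$ is $\langle w_t,\mu_0+vg+jh\rangle$, and $\Prob_j$ denotes the law of the transcript.
Let $E$ be the event that
\begin{equation}
|\langle w,h\rangle|\leq\lambda\Vert vw\Vert_2\qquad\text{for all }w\in\operatorname{span}\{w_1,\dots,w_R\}.
\label{eq:hidden}
\end{equation}
Then the total variation distance of $\Prob_0$ and~$\Prob_1$ is at most $\Prob_0(E^c)+\lambda/2$.
\end{lemma}
\begin{proof}
Stop the procedure just before it asks a question that would make the span violate~\eqref{eq:hidden}.
In the stopped procedure, subtract a combination of the earlier questions from~$w_t$ to obtain~$\widetilde w_t$ with $v\widetilde w_t$ orthogonal to $vw_1,\dots,vw_{t-1}$.
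Given the past, the answers to $w_t$ and~$\widetilde w_t$ determine each other.

If $v\widetilde w_t=0$, then $\langle\widetilde w_t,h\rangle=0$ by~\eqref{eq:hidden}, and the answer is the same in both experiments.
Otherwise, its two conditional laws are Gaussian with equal variance, and their means differ by $a_t\coloneqq\langle\widetilde w_t,h\rangle/\Vert v\widetilde w_t\Vert_2$ standard deviations.
Applying~\eqref{eq:hidden} to $\sum_ta_t\widetilde w_t/\Vert v\widetilde w_t\Vert_2$, summed over these steps, gives $\sum_ta_t^2\leq\lambda^2$.
By the chain rule, the relative entropy of the stopped transcripts is at most~$\lambda^2/2$.
By Pinsker's inequality, their total variation distance is at most~$\lambda/2$.

The event~$E$ is exactly the event that no stopping occurs.
Thus, every event~$U$ satisfies $\Prob_0(U)\leq\Prob_0(E^c)+\Prob_1(U\cap E)+\lambda/2$.
\end{proof}

\subsection{The lower bound for exact calls}
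\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
We may assume $\delta<e_0$.
The homogeneous polynomials vanishing on~$\Src$ are spanned by countably many of them.
Hence, there are such a polynomial~$f$ and $\beta>0$ with $\Kbar(\{b:|f(\pi_b)|\geq\beta\})\geq2\beta$.
With $\theta$ from Theorem~\ref{thm:overlap}, we set
\[
\varepsilon=\min\{\theta^2/12,\delta^2/2\},\qquad\kappa=\varepsilon\theta/4,\qquad I=(1-\varepsilon)I_0,\qquad\gamma=\min\{\kappa,I\}/10
\]
and
\[
Q=\lfloor e^{\gamma n}\rfloor,\qquad R=nqQ,\qquad N=\lceil e^{(I-\gamma)n}\rceil,\qquad\eta=e^{-2\gamma n}.
\]
Fix a method~$\Phi$ with budget~$Q$, extended arbitrarily to all sequences of real answers.
All terms $o(1)$ below are uniform in~$\Phi$.

\paragraph{The random prior.}
A \emph{pattern} is an element $c\in(\A\cup\{\ast\})^n$.
Let $m_c$ be the uniform probability measure on the images that agree with~$c$ wherever $c_i\neq\ast$.
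Draw patterns $c^1,\dots,c^N$ with independent entries, each equal to~$\ast$ with probability~$\varepsilon$ and uniform on~$\A$ otherwise.
With $\nu$ from Lemma~\ref{lem:net} and an independent standard Gaussian vector~$g$, put
\begin{equation}
\mu\coloneqq\frac1N\sum_{j=1}^Nm_{c^j}+\eta\nu\,|n+g|.
\label{eq:prior}
\end{equation}
With probability $1-o(1)$ we have $\Vert g\Vert_\infty\leq n$.
On this event, the absolute value can be dropped, and the second term has mass at most~$2n\eta$.

Since $n\eta Q\to0$, we may assume, at a cost of $o(1)$ in total variation, that $y$ and all training images are drawn from the first term, with independent uniform indices~$j$.
By symmetry, we may give~$y$ the index~$1$.
Since $Q/N\to0$, we may also draw the indices of the training images from $\{2,\dots,N\}$.
We call the resulting situation, with $n+g$ in place of $|n+g|$, \emph{experiment~1}.

In this experiment, the triples $(c^1_i,y_i,z_i)$ are independent and identically distributed, $y_i$ is uniform, and $z_i\sim\Kbar$.
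Given~$z$, the set $T=\{i:c_i^1=\ast\}$ and the remaining entries of~$c^1$ are distributed as in Theorem~\ref{thm:overlap} with $\pi_i=\pi_{z_i}$.
Define
\[
L(c,z)\coloneqq\prod_{i:\,c_i\neq\ast}q\pi_{z_i}(c_i).
\]
By the law of large numbers, with probability $1-o(1)$,
\begin{equation}
|\log L(c^1,z)-In|\leq\gamma n/2\quad\text{and at least $\beta n$ of the vectors $\pi_{z_i}$ are separated}.
\label{eq:typical}
\end{equation}

\paragraph{The Bayes error is small.}
An estimator that knows the patterns can look for~$j$ with $L(c^j,z)\geq e^{(I-\gamma/2)n}$ and return any image in the support of~$m_{c^j}$.
By~\eqref{eq:typical}, the index~$1$ passes this test with probability $1-o(1)$.
For $j\geq2$ we have $\E L(c^j,z)=1$, so the probability that another index passes is at most $(N-1)e^{-(I-\gamma/2)n}\leq e^{-\gamma n/2}$.
If the correct pattern is found, errors occur only on~$T$.
Averaging over the random prior, we obtain
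\begin{equation}
\E\mmse(\mu)\leq\varepsilon+o(1).
\label{eq:bayesSmall}
\end{equation}

\paragraph{The method does not see the correct pattern.}
Let \emph{experiment~0} be experiment~1 with the term $h\coloneqq m_{c^1}/N$ removed from the measure that answers the calls.
In experiment~0, everything that the method sees is conditionally independent of $(c^1,y)$ given~$z$.
Since $y_i$ has conditional law~$\pi_{z_i}$, the expected loss of the method is at least~$e_0$.

Let $W$ be the span of the at most~$R$ admissible products that represent the calls in experiment~0.
We condition on $z$ and~$W$, which leaves the law of~$c^1$ given~$z$ unchanged.
Choose an Auerbach basis $w^1,\dots,w^D$ of $(W,\Vert\cdot\Vert_1)$, where $D\leq R$, and let $r_l$ be the ratio of Theorem~\ref{thm:overlap} for~$w^l$.
By definition,
\[
|\langle w^l,m_{c^1}\rangle|=q^{-|T|}\,|w^l_{T^c}(c^1_{T^c})|=q^{-n}L(c^1,z)\,r_l.
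\]
If at least $\beta n$ vectors~$\pi_{z_i}$ are separated, then Theorem~\ref{thm:overlap} and Markov's inequality give
\[
\Prob\big(\max_lr_l>e^{-\kappa n}\,\big|\,z,W\big)\leq2R^{5/4}e^{-\kappa n/2}=o(1).
\]
Moreover, \eqref{eq:typical} implies $L(c^1,z)/N\leq e^{2\gamma n}$.
By Auerbach's lemma and Lemma~\ref{lem:net}, with probability $1-o(1)$ every $w\in W$ therefore satisfies
\[
|\langle w,h\rangle|\leq q^{-n}\Vert w\Vert_1\,Re^{(2\gamma-\kappa)n}\leq\lambda\Vert\eta\nu w\Vert_2,\qquad\lambda\coloneqq CR^2n^4e^{(4\gamma-\kappa)n}.
\]
Since $6\gamma<\kappa$, we have $\lambda\to0$.

Now condition instead on all random variables except~$g$, including the internal randomness of~$\Phi$, and apply Lemma~\ref{lem:hide} with $v=\eta\nu$.
After averaging, the expected losses in the two experiments differ by~$o(1)$.
Hence,
\begin{equation}
\E\err(\Phi,\mu)\geq e_0-o(1).
\label{eq:errorLarge}
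\end{equation}

\paragraph{Choice of one prior.}
By~\eqref{eq:bayesSmall}, $\Prob(\mmse(\mu)>\delta)\leq\delta/2+o(1)$.
Since the loss is at most~$1$, \eqref{eq:errorLarge} yields
\[
\E\big[\err(\Phi,\mu)\mathbb{I}_{\{\mmse(\mu)\leq\delta\}}\big]\geq e_0-\delta/2-o(1).
\]
For large~$n$, some realization of~$\mu$ therefore satisfies~\eqref{eq:failure}.

\paragraph{Translation invariance.}
Let $\overline\mu$ be the average of the $n$ translates of~$\mu$, and let $\Phi$ have budget at most~$e^{\gamma n/2}$.
Define a method~$\Phi'$ as follows.
It translates~$z$ and the training images independently and uniformly, runs~$\Phi$, answers each call by averaging $n$ translated calls, and translates the output back.
Then $\err(\Phi',\mu)=\err(\Phi,\overline\mu)$, and $\Phi'$ has budget at most~$Q$ for large~$n$.
Thus, \eqref{eq:errorLarge} holds for~$\overline\mu$.

To prove~\eqref{eq:bayesSmall} for~$\overline\mu$, we test all translates of all patterns.
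Those with $j\geq2$ pass with total probability at most $ne^{-\gamma n/2}$.
Let $c'_i=c^1_{i+t}$ with $t\neq0$.
The $i$th factor of $L(c',z)$ has mean~$1$ and depends only on the cells $i$ and~$i+t$.
These pairs of cells form cycles, so the factors split into three classes, each consisting of independent variables.
H\"older's inequality gives $\E L(c',z)^{1/3}\leq1$.
Hence, the wrong translates of~$c^1$ pass with total probability at most $ne^{-(I-\gamma/2)n/3}=o(1)$.
We conclude as before, with $\gamma/2$ in place of~$\gamma$.
\end{proof}

\subsection{The lower bound for inexact calls}
\begin{proof}[Proof of Theorem~\ref{thm:inexact}(ii)]
Since $\Cl(\Src)$ is compact, there is $\beta>0$ such that
\begin{equation}
\max_{u\in\Cl(\Src)}\sum_a\sqrt{u(a)\pi_b(a)}\leq1-\beta
\label{eq:affinity}
\end{equation}
holds on a set of $\Kbar$-measure at least~$2\beta$.
We repeat the preceding construction with $\varepsilon=0$ and $\kappa=\beta^2$, and with the constant $\eta q^{-n}$ as the second term in~\eqref{eq:prior}.
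A vector $\pi_b$ is now called separated if it satisfies~\eqref{eq:affinity}.
The reduction to experiment~1, the statements \eqref{eq:typical} and~\eqref{eq:bayesSmall}, and the lower bound~$e_0$ in experiment~0 remain valid.
It remains to compare the two experiments.

Consider a call~$u$ in experiment~0.
Rescaling changes only the energy, by a known constant, so we assume $s(u_i)=1$.
Then $F(u)\geq\eta q^{-n}$.
The removed term would add $q^{-n}L(c^1,z)r/N$ to $F(u)$, where $r=\prod_iu_i(c^1_i)/\pi_{z_i}(c^1_i)$.
Restoring it therefore changes each returned number by at most
\[
\Delta\coloneqq\frac{L(c^1,z)\,r}{\eta N}.
\]
If at least $\beta n$ vectors~$\pi_{z_i}$ are separated, then $\E[\sqrt r\,|\,z,u]\leq(1-\beta)^{\beta n}\leq e^{-\kappa n}$.
Since $Qe^{-\kappa n/2}\to0$, with probability $1-o(1)$ all calls satisfy $r\leq e^{-\kappa n}$ and hence $\Delta\leq e^{(4\gamma-\kappa)n}$.

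Condition on everything except the errors of the calls, and stop before the first call that violates the last bound.
The relative entropy of the two stopped transcripts is at most
\[
\frac{Q(nq+1)e^{2(4\gamma-\kappa)n}}{2\vartheta^2}\leq(nq+1)e^{(11\gamma-2\kappa)n}=o(1).
\]
The final step in the proof of Lemma~\ref{lem:hide} now gives~\eqref{eq:errorLarge}, and we choose one prior as before.
\end{proof}

\section{Applications}\label{sec:applications}
We say that $\Src$ \emph{transfers} to~$K$ in case~(i) of Theorem~\ref{thm:exact} and \emph{fails} for~$K$ in case~(ii).
To prove failure, it suffices to find one homogeneous polynomial that vanishes on~$\Src$ and is nonzero at~$\pi_b$ with positive $\Kbar$-probability.
Equally spaced gray values are labeled $0,1,2,\dots$, starting with black.

\subsection{Image denoising}
Here, a cell is one gray value pixel.
Let $\Src_{\mathrm{Gauss}}$ consist of all vectors $a\mapsto\exp(-(a-\xi)^2/(2\sigma^2))$ with $\xi\in\R$ and $\sigma>0$, together with the unit masses and the constant vector.
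Thus, each pixel of a call may have its own noise level, and it may also be fixed or missing.

\begin{corollary}[Gaussian training noise]\label{cor:Gauss}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item
For $q\geq4$ equally spaced gray values in $[0,1]$, including $0$ and~$1$, the set $\Src_{\mathrm{Gauss}}$ fails for additive Laplace noise of any level, for Poisson noise of any peak value, and for salt-and-pepper noise of any rate $p\in(0,1)$.
\item
For every additive noise with a continuous non-Gaussian density, $\Src_{\mathrm{Gauss}}$ fails on some set of four equally spaced gray values in $[0,1]$.
\end{enumerate}
\end{corollary}
\begin{proof}
The third differences of a quadratic function vanish.
Hence,
\[
f(u)=u(0)u(2)^3-u(1)^3u(3)
\]
vanishes on~$\Src_{\mathrm{Gauss}}$.

(a) All three kernels are nondegenerate.
For Laplace noise, take an observation at position $t\in(0,1)$ between the first two levels.
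The logarithm of the ratio of the two monomials is a positive multiple of $-t-3(2-t)+3(1-t)+(3-t)=-2t\neq0$.
For Poisson noise, a positive count has likelihood zero at black and positive likelihood at all other levels.
For salt-and-pepper noise, a black observation has likelihood $(1-\frac p2,\frac p2,\frac p2,\dots)$, at which $f=(1-p)(p/2)^3$.

(b) Let $\psi$ be the density, and suppose that $\psi(b)\psi(b-2t)^3=\psi(b-t)^3\psi(b-3t)$ for all $b\in\R$ and $t\in(0,\frac13]$.
On a maximal open interval where $\psi>0$, the continuous function $\log\psi$ then has vanishing third differences for small steps.
By mollification, it is a polynomial of degree at most two.
Since $\psi$ would have to tend to zero at a finite endpoint, the interval is~$\R$, and $\psi$ is Gaussian.
Thus, for some~$t$ the identity fails on a nonempty open set of~$b$.
For $\A=\{0,t,2t,3t\}$, at least two entries of~$\pi_b$ are positive on this set, so it has positive $\Kbar$-measure and $e_0>0$.
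Finally, $I_0>0$ because distinct translates of a density differ.
\end{proof}

Next, we consider \emph{Charbonnier noise}, whose density is proportional to $\exp(-\sqrt{t^2+\iota^2}/\sigma)$ for fixed $\iota,\sigma>0$.

\begin{corollary}[A universal training noise]\label{cor:Charbonnier}
For every finite $\A\subset[0,1]$, the likelihoods of Charbonnier noise at one fixed level have Zariski closure~$\R^\A$.
In particular, for every pixelwise noise with finitely many outputs and every prior, polynomially many exact evaluations of the Bayes denoiser for Charbonnier noise yield $\E[y|z]$.
\end{corollary}
\begin{proof}
Put $\rho_a(\xi)=\sqrt{(\xi-a)^2+\iota^2}/\sigma$.
A nonzero polynomial vanishing at all vectors $(e^{-\rho_a(\xi)})_a$ gives a linear relation between functions~$e^{h_j}$, where the $h_j$ are distinct integer combinations of the~$\rho_a$.
The differences $h_j-h_l$ are nonconstant, because $\rho_a$ is the only one of these functions that branches at $a+\mathrm{i}\iota$.

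All $\rho_a$ are meromorphic on a common connected compact Riemann surface.
On a small disc in this surface, take a shortest relation $\sum_jg_je^{h_j}=0$ whose coefficients~$g_j$ are nonzero meromorphic functions on the whole surface.
It has at least two terms.
Dividing by one term $g_le^{h_l}$ and differentiating with respect to~$\xi$ gives a shorter relation, which must be trivial.
Hence, $(g_j/g_l)e^{h_j-h_l}$ is constant for $j\neq l$, and $e^{h_j-h_l}$ extends meromorphically.
However, the nonconstant function $h_j-h_l$ has a pole, at which its exponential has an essential singularity.
This contradiction proves the first claim, and Theorem~\ref{thm:exact}(i), whose proof does not use nondegeneracy, gives the second.
\end{proof}

\begin{remark}
Corollary~\ref{cor:Charbonnier} requires very accurate answers.
Charbonnier likelihood ratios are bounded, so their Euclidean closure contains no vector with a zero entry.
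By Theorem~\ref{thm:inexact}(ii), a tolerance of $e^{-\gamma n}$ already prevents the transfer to Poisson noise if $0\in\A$.
A source that is universal for inexact calls is obtained by lifting: encode each pixel by $\delta_a\in\R^\A$ and add Gaussian noise to all $q$ channels.
The likelihoods are then proportional to $(e^{\xi_a/\sigma^2})_a$ with arbitrary $\xi\in\R^\A$, so their Euclidean closure is the whole simplex.
As everywhere in our model, the prior must be accurate at all inputs, not only at typical training inputs.
\end{remark}

\subsection{Demosaicing}
Let a cell be a $2\times2$ block of color pixels, with at least three equally spaced values per channel.
Let $K$ reveal the four entries selected by the Bayer pattern.

\begin{corollary}
The likelihoods of white Gaussian noise at all levels, with a common level within each cell, fail for demosaicing.
\end{corollary}
\begin{proof}
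The kernel is nondegenerate.
Write $u(j,l)$ for the value of~$u$ when one unobserved entry is at level~$j$, one observed entry is at level~$l$, and all other entries are at level~$0$.
The polynomial $u(0,1)u(2,1)-u(1,0)u(1,2)$ vanishes on the source likelihoods.
It is positive at~$\pi_b$ if $b$ shows level~$1$ in the chosen observed entry and level~$0$ in the other three.
\end{proof}

\subsection{Single image super-resolution}
Let a cell be an $\omega\times\omega$ block with $\omega\geq2$ and at least two gray values.
Let $K$ return the block mean plus Gaussian noise of positive variance.

\begin{corollary}
The likelihoods of all pixelwise noise models together fail for this super-resolution task.
\end{corollary}
\begin{proof}
The kernel is nondegenerate.
Write $u(j,l)$ for the value of~$u$ when two chosen pixels are at levels $j$ and~$l$ and all others are at level~$0$.
The source likelihoods are products over the pixels of the block, so $u(0,0)u(1,1)-u(0,1)u(1,0)$ vanishes on them.
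It is negative at every target likelihood, whose logarithm is a strictly concave function of the block mean.
\end{proof}

\section{Conclusion}
For finitely many cell values and independent degradations of the cells, we have characterized the tasks to which a black-box prior transfers for all image distributions.
The criterion involves only the likelihood vectors of a single cell.
It is membership in the Zariski closure of the source likelihoods for exact calls, and in their Euclidean closure for inexact calls.
When the criterion fails, no learned data fidelity term, stopping time or iterative scheme can repair the mismatch in the worst case with a subexponential budget.
It remains open which structural properties of image distributions restore efficient transfer from Gaussian denoisers, and whether the $e^{o(n)}$ calls for continuous observations can always be reduced to polynomially many.

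\end{document}
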